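# Active Learning with Precedence: The Optimal Ratio in the Number of Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning with $n$ hypotheses and $m$ precedence constrained tests is known to reduce to precedence constrained covering at a loss of a factor $\log n$. For arbitrary precedence this gives an $O(\sqrt m\log n)$-approximation of the worst-case cost. We strengthen the reduction so that the loss applies to only part of the covering cost, and we design covering algorithms that exploit this.

For every precedence order and every prior, in both the worst and the average case, we obtain ratio $O(\sqrt{m\log m})$, with no dependence on $n$. We also obtain ratio $O((m\log n)^{1/3}\log^{7/3}m)$.

We then show that the exponent $1/2$ is optimal. Under the Exponential Time Hypothesis, ratio $m^{1/2-\epsilon}$ cannot be achieved for worst-case learning, for average-case learning with a general prior, or for Set Cover, even without precedence.

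**Keywords:** Active learning, Decision trees, Set cover, Precedence constraints, Hardness of approximation

## 1. Introduction

A learner must identify an unknown target in a set $\mathcal H$ of $n$ hypotheses. It has a set $\mathcal T$ of $m$ tests. Each test is a partition of $\mathcal H$, and performing it returns the part containing the target, called the *reply*. Every two hypotheses are separated by some test. The tests carry a partial order $\preceq$, and a test becomes available once all its predecessors have been performed.

In *Precedence Constrained Worst Case Active Learning* (PCWCAL) we minimize the largest number of tests used on any target. In the *Average Case* version (PCACAL) we minimize the expected number under a given prior. In *Precedence Constrained Set Cover* (PCSC) there are $m$ partially ordered sets over $n$ items, and we seek a smallest cover that is closed under taking predecessors. Instances are given explicitly, so polynomial time means polynomial in $m$ and $n$.

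The manuscript *Active Learning and Covering Problems with Precedence* (Anonymous, 2026) shows that ratio $\beta$ for a suitable partial covering problem yields ratio $O(\beta\log n)$ for PCWCAL, and for PCACAL with the uniform prior. The number of hypotheses can be exponential in the number of tests, so the factor $\log n$ can be a power of $m$. The resulting guarantee $O(\sqrt m\log n)$ is already trivial when $\log n=\sqrt m$. This paper reduces that loss and determines the best possible exponent for a ratio that depends on $m$ alone.

### 1.1. Our contribution

**Theorem 1** *For arbitrary precedence constraints and an arbitrary prior, each of PCWCAL, PCACAL and PCSC has a deterministic polynomial-time algorithm with approximation ratio*
$$O\Big(\min\Big\{\sqrt{m\log m},\ \ (m\log n)^{1/3}\log^{7/3}m,\ \ \lceil m/\log n\rceil\Big\}\Big).$$

The first two bounds use a new reduction. Informally, an *$(\alpha,\beta)$-covering algorithm* competes with budget $b$ by using $\alpha b$ tests fixed before the items are known and $\beta b$ tests chosen afterwards (Definition 4).

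**Theorem 2** *An $(\alpha,\beta)$-covering algorithm yields, for every prior, a single decision tree that is an $O(\alpha+\beta\log n)$-approximation for both PCWCAL and PCACAL. It yields the same ratio for PCSC.*

The earlier bound corresponds to $\alpha=0$. Our lower bound is the following.

**Theorem 3** *Assume the Exponential Time Hypothesis (ETH), and fix $\ell\in(0,1)$ and $\epsilon>0$. On instances with $\log n=\Theta(m^\ell)$, no polynomial-time algorithm has ratio $m^{\min\{\ell,1-\ell\}-\epsilon}$ for PCSC, for PCWCAL, or for PCACAL with a general prior. This holds even without precedence constraints.*

At $\ell=1/2$ this matches the first bound of Theorem 1 up to a factor $m^{o(1)}$. For every $\ell\ge1/2$ it matches the third bound in the same sense.

### 1.2. Our results and techniques

Table 1 compares our bounds with those of Szyfelbein and Dereniowski (2026), who develop the same reduction as the manuscript.

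| | earlier bound | this paper |
|---|---|---|
| PCSC | $O(\sqrt{m\log n})$ | $\tilde O(\min\{\sqrt m,(m\log n)^{1/3}\})$ |
| PCWCAL | $O(\sqrt m\log n)$ | the same |
| PCACAL | $O(\sqrt m\log^{3/2}n)$, uniform prior | the same, any prior |
| hardness | $m^{1/12-\epsilon}$, Planted Dense Subgraph Conjecture | $m^{1/2-\epsilon}$, ETH (general prior for PCACAL) |

Table 1: Arbitrary precedence constraints. Here $\tilde O$ hides powers of $\log m$ only.

PCSC is a special case of Red-Blue Set Cover, so the algorithm of Chlamtáč, Makarychev and Vakilian (2023) approximates it within $O(m^{1/3}\log^{4/3}m\log n)$. For $n$ polynomial in $m$, the exponent $1/3$ is therefore due to them, and our gain lies in the dependence on $n$. Even when combined with the grouping argument of Lemma 6, none of these earlier bounds gives a ratio below $m^{2/3}$ in terms of $m$ alone.

For plain Set Cover, ratio $O(\sqrt m)$ is known, and Nelson (2007) proved hardness $2^{\log^{1-o(1)}m}$. To our knowledge, Theorem 3 is the first lower bound with the matching exponent.

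**Algorithms.** Prerequisites shared by many tests can be paid for once and reused in all $\log n$ rounds of learning. A large input also gives enough time to enumerate groups of about $\log n/\log m$ tests. Section 5 combines these observations with an idea of Chlamtáč et al. (2023): buy the high-degree elements, then restrict attention to the sets containing a guessed element. The doubling analysis in Section 4 is in the style of Gupta, Nagarajan and Ravi (2017).

**Hardness.** We encode a satisfying assignment by a multiplicity code, and create an item for every small local view that no correct encoding can explain. A small cover gives short lists of symbols, which we decode locally. Decoding with advice comes from Sudan, Trevisan and Vadhan (2001), and local list recovery of multiplicity codes from Kopparty, Ron-Zewi, Saraf and Wootters (2018). The only external result needed is the quasilinear PCP theorem, in the form stated in Section 6.

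## 2. Preliminaries

Assume $m,n\ge2$. Logarithms are binary. Put
$$L=\lceil\log n\rceil,\qquad r=\lceil L/\log m\rceil,\qquad \Lambda=\lfloor\log m\rfloor+1 .$$
Since $m^r\le 2mn$, all sets of at most $r$ tests can be enumerated in polynomial time. We also refer to the sets of a PCSC instance as tests.

Let $P[t]=\{v:v\preceq t\}$ and $P[X]=\bigcup_{t\in X}P[t]$. A set $X$ is *closed* if $P[X]=X$. To *perform* a closed set is to perform its unused tests in topological order.

For a decision tree $D$, let $\mathtt{COST}(D,h)$ be the number of tests used on target $h$. For a prior $p$, let
$$\mathtt{COST}_W(D)=\max_h \mathtt{COST}(D,h),\qquad \mathtt{COST}_A(D)=\sum_h p(h)\,\mathtt{COST}(D,h).$$

A *coverage function* is given by at most $n$ items with nonnegative weights and, for each test, the items it covers. Its value $f(X)$ is the total weight covered by $X\subseteq\mathcal T$. The *gain* of $Y$ over $X$ is $f(X\cup Y)-f(X)$. As a function of $Y$, this is again a coverage function.

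**Definition 4** *An $(\alpha,\beta)$-covering algorithm has, for each integer $b\ge1$, a set $C_b\subseteq\mathcal T$ with $|C_b|\le\alpha b$ that depends only on $b$, $n$ and the order. Given $b$ and a coverage function $f$, it returns in polynomial time a closed set $X$ such that*
$$|X\setminus C_b|\le\beta b\qquad\text{and}\qquad f(X)\ge f(T)/2\ \text{ for all closed } T \text{ with } |T|\le b.$$

We use the locally greedy bound of Fisher, Nemhauser and Wolsey (1978) in the following form.

**Lemma 5** *Consider a sequence of slots, each with a family of options that are sets of tests. Fill the slots in order. For each, choose an option whose gain over the earlier choices is at least $1/c$ times the largest gain available for that slot. Then the union $X$ of the choices satisfies $f(X)\ge f(Y)/(c+1)$, where $Y$ is the union of any other filling.*

**Proof** Let $Y_i$ be the option of the other filling in slot $i$. Its gain over $X$ is at most its gain over our first $i-1$ choices, and hence at most $c$ times our $i$-th gain. Summing over $i$ gives $f(Y)\le f(X)+cf(X)$. ∎

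## 3. A warm up: two uses of enumeration

The first lemma adapts a grouping argument known for Set Cover (Nelson, 2007; Cygan, Kowalik and Wykurz, 2009).

**Lemma 6** *Each of the three problems has a polynomial-time $\lceil m/L\rceil$-approximation.*

**Proof** Split $\mathcal T$ into at most $L$ groups of size at most $\lceil m/L\rceil$. For a set $I$ of groups, let $T(I)$ be the largest closed subset of their union. Consider the game in which opening a group costs 1 and the learner sees the replies to $T(I)$, where $I$ is the set of open groups.

Any decision tree gives a strategy for this game that costs no more on any target. It opens the group of each test when that test is first needed, at which point the groups of all its predecessors are open. Conversely, a strategy that opens $j$ groups performs at most $j\lceil m/L\rceil$ tests.

A state of the game consists of $I$ and a class of the partition induced by $T(I)$. There are at most $2^Ln\le2n^2$ states, so dynamic programming finds an optimal strategy for either criterion. For PCSC, try all $I$. ∎

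**Lemma 7** *Let $A=\sqrt{m\log m}$. If $L\le A$, there is an $(A,2A/L)$-covering algorithm.*

**Proof** If $b\ge m/A$, set $C_b=\mathcal T$ and return $\mathcal T$.

Otherwise set $C_b=\emptyset$ and use $\lceil b/r\rceil$ slots. The options are the sets $P[U]$ with $|U|\le r$ and $|P[U]|\le b$. Every closed set of size at most $b$ is the union of a filling, so Lemma 5 with $c=1$ gives half of its value. The output has size at most $b\lceil b/r\rceil$, and $b/r\le (m/A)\log m/L=A/L$. ∎

## 4. Active Learning via Covering Problems

We now prove Theorem 2.

**Algorithm 1.** Run stages $i=0,1,2,\dots$, and stop as soon as the target is identified. Stage $i$ has budget $b=2^i$ and consists of $8L$ steps of the following form.

1. Let $G$ be the set of hypotheses consistent with all replies so far.
2. For each test, fix a *main reply* containing the most members of $G$. The test covers the members of $G$ outside its main reply.
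3. Call the covering algorithm with budget $b$ twice, once with unit weights on $G$ and once with weights $p$. Perform both returned sets.

The decision tree is built in polynomial time by simulating the algorithm on each target. All calls in a stage share the same set $C_b$. Hence stage $i$ performs at most $\kappa2^i$ tests, where $\kappa=\alpha+16\beta L$.

A step *succeeds* for $h\in G$ if, with target $h$, it leaves at most $\lceil|G|/2\rceil$ consistent hypotheses. It succeeds whenever a performed test covers $h$. Each target is identified after at most $L$ successes.

Fix any decision tree $D^*$ that respects the precedence constraints.

**Lemma 8** *Consider a step with budget $b$ and $|G|\ge2$. The members of $G$ for which it succeeds have total prior weight at least*
$$\tfrac12\,p(\{h\in G:\mathtt{COST}(D^*,h)\le b\}).$$
*If $b\ge\mathtt{COST}_W(D^*)$, the step succeeds for all of $G$.*

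**Proof** Follow the main replies from the root of $D^*$. Stop after $b$ tests, or earlier if at most one member of $G$ is uncovered. While two members are uncovered, both reach the current node, so that node is not a leaf. The tests encountered form a closed set $T$ with $|T|\le b$.

Suppose $T$ leaves at most one member of $G$ uncovered. The call with unit weights then covers at least $(|G|-1)/2$ members and leaves at most $\lceil|G|/2\rceil$ uncovered. The step succeeds for covered and uncovered targets alike.

Otherwise every uncovered member reaches an internal node of $D^*$ after $b$ tests, and so has cost greater than $b$. In particular $b<\mathtt{COST}_W(D^*)$. The set $T$ covers every member of cost at most $b$, and the weighted call covers at least half as much weight. ∎

### 4.1. Worst Case

By Lemma 8, the algorithm ends no later than the first stage with $2^i\ge\mathtt{COST}_W(D^*)$. Summing over the stages, its tree $D$ satisfies $\mathtt{COST}_W(D)\le4\kappa\,\mathtt{COST}_W(D^*)$.

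### 4.2. Average Case

Let $u_i$ be the weight of the targets not identified before stage $i$. Let $z_i$ be the weight of those with $\mathtt{COST}(D^*,h)>2^i$.

At each step of stage $i$, the unidentified targets with $\mathtt{COST}(D^*,h)\le2^i$ have weight at least $u_{i+1}-z_i$. Sum Lemma 8 over all possible sets $G$ and all $8L$ steps. Since each target has at most $L$ successes,
$$8L\cdot\tfrac12(u_{i+1}-z_i)\le Lu_i,\qquad\text{that is,}\qquad u_{i+1}\le u_i/4+z_i .$$
The finite sum $S=\sum_i2^iu_i$ therefore satisfies $S\le u_0+S/2+2\sum_i2^iz_i$. We have $u_0=1\le\mathtt{COST}_A(D^*)$ and $\sum_i2^iz_i\le2\,\mathtt{COST}_A(D^*)$. Hence
$$\mathtt{COST}_A(D)\le\kappa S\le10\kappa\,\mathtt{COST}_A(D^*).$$

Finally, for PCSC, try every $b\le m$ and make $L+1$ successive calls with unit weights on the uncovered items. When $b$ is the optimum, each call at least halves their number. The union is then a cover of size at most $(\alpha+\beta(L+1))b$. This proves Theorem 2. ∎

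## 5. Set covering with constraints

**Theorem 9** *If $\alpha>0$, $\beta\ge1$ and $\alpha\beta^2r>8\Lambda^6m$, there is an $(\alpha,42\beta)$-covering algorithm.*

### 5.1. Buying shared prerequisites

**Lemma 10** *Given $W,C\subseteq\mathcal T$ and $B>0$, one can compute a set $C'=\mathrm{Buy}(W,C,B)\supseteq C$ with $|C'\setminus C|\le B$ such that every $v\notin C'$ satisfies*
$$\sum_{t\in W:\ v\in P[t]}\frac1{|P[t]\setminus C'|}\le\frac{\Lambda|W|}{B}.\tag{1}$$

**Proof** Start from $C'=C$ and repeatedly add a test that violates (1), collecting the left-hand side each time. A fixed $t$ contributes terms with strictly decreasing denominators, so it contributes at most $1+\frac12+\dots+\frac1m\le\Lambda$ in total. Each addition collects more than $\Lambda|W|/B$, so there are at most $B$ additions. ∎

For a number $R$ and a set $U$ of tests, define
$$W(C',R,U)=\{t\in W:\ R\le|P[t]\setminus C'|<2R,\ \ (P[t]\setminus C')\cap U\ne\emptyset\}.$$
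Summing (1) over $v\in U\setminus C'$ gives
$$|W(C',R,U)|\le 2R|U|\,\Lambda|W|/B.\tag{2}$$

### 5.2. The covering algorithm

We may assume $b\le m$. A *scale* is a power of two $R$ with $1\le R\le b$, so there are at most $\Lambda$ scales. Put
$$\rho(R)=\min\{r,\lfloor b/R\rfloor\},\qquad\varphi(R)=R\rho(R)/b\in(0,1].$$
Either $\varphi(R)=rR/b$ or $\varphi(R)\ge1/2$. In both cases,
$$\min\{2R,\ b/r\}\le2\varphi(R)\,b/r.\tag{3}$$

Set $C_b=\mathrm{Buy}(\mathcal T,\emptyset,\alpha b)$. Let $Q$ be the closure of at most $r$ tests, with $|Q|\le b$. Take scales $R_1,R_2$ and sets $U_1,U_2$ with $|U_j|\le\rho(R_j)$. Write $\varphi_j=\varphi(R_j)$ and define
$$\begin{aligned}
W_1&=\mathcal T(C_b,R_1,U_1),& B_1&=\beta b\varphi_1/\Lambda,& K_1&=\mathrm{Buy}(W_1,C_b\cup Q,B_1),\\
W_2&=W_1(K_1,R_2,U_2),& B_2&=B_1\varphi_2/\Lambda,& K_2&=\mathrm{Buy}(W_2,K_1,B_2).
\end{aligned}$$
These choices *produce* the closed set $\{t:P[t]\subseteq K_2\}$.

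**Lemma 11** *If $t\in W_2$ and $|P[t]\setminus Q|\le b/r$, then $P[t]\subseteq K_2$.*

**Proof** Applying (2) twice gives
$$|W_1|\le\frac{2\varphi_1\Lambda m}{\alpha},\qquad |W_2|\le\frac{2\varphi_2b\Lambda|W_1|}{B_1}\le\frac{4\varphi_2\Lambda^3m}{\alpha\beta}.$$
Since $t\in W_1$ and $K_2\supseteq C_b\cup Q$, inequality (3) gives $|P[t]\setminus K_2|\le2\varphi_1b/r$. If this difference contained a test $v$, then (1) would give
$$1\le|P[t]\setminus K_2|\cdot\frac{\Lambda|W_2|}{B_2}\le\frac{8\Lambda^6m}{\alpha\beta^2r}<1.\qquad∎$$

**Proof of Theorem 9** For each scale $R_1$, create $\lceil1/\varphi(R_1)\rceil$ *outer slots*, each to be filled with a set $U_1$. Under every outer slot and for each scale $R_2$, create $\lceil1/\varphi(R_2)\rceil$ *inner slots*, each to be filled with a set $U_2$. Given $Q$ and a filling, let $X$ be the union of the produced sets.

*Size.* The values $B_2$ under one outer slot sum to at most $2B_1$. The values $B_1$ over all outer slots sum to at most $2\beta b$. Thus every filling satisfies
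$$|X\setminus C_b|\le b+6\beta b\le7\beta b.$$

*A good filling exists.* Let $T$ be a nonempty closed set with $|T|\le b$. Start with $Q=\emptyset$, and add $P[t]$ to $Q$ while some $t\in T$ has $|P[t]\setminus Q|>b/r$. Since $Q\subseteq T$, there are at most $r$ additions.

Fill each slot of scale $R$ with $\rho(R)$ independent uniform samples from $T$. A fixed subset of $T$ with at least $R$ elements is missed by all of $\lceil1/\varphi(R)\rceil$ such slots with probability at most
$$(1-R/b)^{\rho(R)/\varphi(R)}\le1/e.$$

Fix $t\in T$. If $P[t]\subseteq C_b$, then $t\in X$. Otherwise, with probability at least $1-1/e$, some outer slot has $t\in W_1$. Condition on the outer samples and take such a slot. If $P[t]\subseteq K_1$, then $t\in X$. Otherwise, with probability at least $1-1/e$, one of its inner slots has $t\in W_2$, and Lemma 11 gives $t\in X$.

Hence $\Pr[t\in X]\ge(1-1/e)^2>1/3$. Each item covered by $T$ is covered by $X$ with at least this probability, so some filling has value at least $f(T)/3$.

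*Finding a filling.* Try every $Q$ and keep the best result. Process the outer slots in order. For each one, try every $U_1$, fill its inner slots greedily, and keep the candidate of largest gain. By Lemma 5, this gain is at least half the best available for that outer slot. Lemma 5 with $c=2$ then gives $f(X)\ge f(T)/9$. The running time is polynomial in $m^r$ and $n$.

Run this procedure six times, each time on the items still uncovered. Since $(8/9)^6<1/2$, the union has value at least $f(T)/2$. It has at most $42\beta b$ tests outside $C_b$. ∎

**Proof of Theorem 1** The third bound is Lemma 6.

The first bound follows from Lemma 7 and Theorem 2 if $L\le\sqrt{m\log m}$, and from Lemma 6 otherwise.

The second bound follows from Lemma 6 if $L>\sqrt m$. Otherwise take $\beta=\lceil3(m\Lambda^7/L^2)^{1/3}\rceil$ and $\alpha=\beta L$. Since $r\ge L/\Lambda$, we have $\alpha\beta^2r\ge27\Lambda^6m$. Theorems 9 and 2 give ratio $O(\beta L)=O((mL)^{1/3}\Lambda^{7/3})$.

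Run the applicable algorithms and return the cheapest solution. ∎

## 6. Hardness

We use the following consequence of sparsification (Impagliazzo, Paturi and Zane, 2001) and the quasilinear PCP theorem (Ben-Sasson and Sudan, 2008; Dinur, 2007).

**Theorem 12** *Assume ETH. There is a constant $\eta>0$ such that, for every $\zeta>0$, the following task cannot be done in time $2^{O(N^{1-\zeta})}$. Given a 3-CNF formula with at most $N$ variables and at most $N$ clauses, distinguish the case that it is satisfiable from the case that every assignment violates at least an $\eta$ fraction of its clauses.*

### 6.1. Counting polynomials with prescribed derivatives

Let $\mathbb F$ be a field of prime order $q$. For $F\in\mathbb F[x]$, write
$$J^k_y(F)=(F(y),F'(y),\dots,F^{(k-1)}(y)).$$
The next lemma follows the arguments of Kopparty (2015) and Kalev and Ta-Shma (2022).

**Lemma 13** *Let $k,c,e$ be positive integers. Let $Y\subseteq\mathbb F$ and $\mathcal L\subseteq Y\times\mathbb F^k$ satisfy $|Y|>kce$ and $|\mathcal L|<c^k$. Then at most $kc|\mathcal L|$ polynomials $F$ of degree at most $e$ have $(y,J^k_y(F))\in\mathcal L$ for every $y\in Y$.*

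**Proof** By counting coefficients, there is a nonzero polynomial $Q_0(Z_0,\dots,Z_{k-1})$ with individual degrees below $c$ that vanishes on all vectors occurring in $\mathcal L$. While $Q_i$ is nonconstant, let $Q_{i+1}$ be its partial derivative in the highest-indexed variable that occurs in it. Since $c<q$, all these polynomials are nonzero. The sequence reaches a constant in fewer than $kc$ steps.

Write $Q[F]=Q(F,F',\dots,F^{(k-1)})$, and let $F$ satisfy the condition of the lemma. Then $Q_0[F]$ vanishes on $Y$ and has degree below $|Y|$, so it is zero. Hence there is an $i$ with $Q_i[F]=0$ and $Q_{i+1}[F]\ne0$. By the same degree bound, $Q_{i+1}[F](y)\ne0$ for some $y\in Y$.

Let $Z_l$ be the highest-indexed variable of $Q_i$. Differentiate the identity $Q_i[F]=0$ exactly $j\ge1$ times. This expresses $Q_{i+1}[F]\cdot F^{(l+j)}$ as a polynomial in $F,\dots,F^{(l+j-1)}$ that depends only on $Q_i$ and $j$. By induction, the triple $(i,y,J_y^k(F))$ determines all derivatives of $F$ at $y$. As $e<q$, it determines $F$. There are at most $kc|\mathcal L|$ such triples. ∎

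### 6.2. The Set Cover instance

**Theorem 14** *Fix integers $D,\sigma\ge4$. Given a formula as in Theorem 12 with $N$ sufficiently large, one can find a prime $q=\Theta(N^{(D+2)/D^2})$ and construct, in time $2^{O(q^\sigma\log^2q)}$, a Set Cover instance with $q^{D+\sigma+1}$ sets such that:*

- *if the formula is satisfiable, there is a cover of size $q^{D+1}$;*
- *if every assignment violates at least an $\eta$ fraction of the clauses, every cover has size greater than $q^{D+\sigma-2}$.*

**Parameters.** Let $g=\lceil N^{1/D^2}\rceil$, and let $q$ be a prime in $[g^{D+2},2g^{D+2}]$. Then $N\le q^D$ and $q\le g^{D+3}$. Put
$$d=Dg^D,\qquad s=(D+3)(\sigma+2),\qquad w=(D+3)(D+2\sigma+5),\qquad u=\lceil(w\ln q+1)/\eta\rceil .$$
The numbers $s$ and $w$ are constants.

Identify the variables with distinct points of $\{0,\dots,g^D-1\}^D\subseteq\mathbb F^D$. By interpolation, every assignment extends to a $D$-variate polynomial of total degree at most $d$.

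**Sets.** The sets are indexed by $\Omega=\bigcup_{a\in\mathbb F^D}\Omega_a$, where $\Omega_a=\{a\}\times\mathbb F\times\mathbb F^\sigma$.

A *label* is a $D$-variate polynomial $\lambda$ of total degree below $s$. It has a constant number $E$ of coefficients. Listing them in a fixed order defines a univariate polynomial $\hat\lambda$ of degree below $E$. Put
$$\mathrm{code}(a,\lambda)=\{(a,y,J_y^\sigma(\hat\lambda)):y\in\mathbb F\}\subseteq\Omega_a .$$
The intended label at $a$ is the truncated Taylor expansion at $a$ of the polynomial extending a satisfying assignment.

Let $\Gamma:\mathbb F\to\mathbb F^D$ be a polynomial curve and let $F\in\mathbb F[x]$. A set $X\subseteq\Omega$ *supports $F$ on $\Gamma$ at $y$* if some label $\lambda$ satisfies
$$\mathrm{code}(\Gamma(y),\lambda)\subseteq X\qquad\text{and}\qquad J^s_y(F)=J^s_y\big(\lambda(\Gamma(x)-\Gamma(y))\big).$$

**Items.** A *probe* consists of distinct nonzero $y_1,\dots,y_w\in\mathbb F$, points $a_1,\dots,a_w\in\mathbb F^D$, and a set $\Phi$ of at most $u$ clauses. For each variable $z$, it determines the curve $\Gamma_z$ of degree at most $w$ with $\Gamma_z(0)=z$ and $\Gamma_z(y_i)=a_i$ for all $i$.

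A *view* consists of a nonempty set $A\subseteq\mathbb F^D$ with $|A|\le3uq$ and a set $X\subseteq\bigcup_{a\in A}\Omega_a$ with $|X\cap\Omega_a|\le q^{\sigma-1}$ for each $a$.

An *explanation* of a probe and a view assigns a polynomial $F_z$ of degree at most $wd$ to every variable $z$ occurring in $\Phi$, so that:

1. the values $F_z(0)$ lie in $\{0,1\}$ and satisfy $\Phi$;
2. the vector $(F_z(y_1),\dots,F_z(y_w))$ is the same for all these $z$;
3. $X$ supports $F_z$ on $\Gamma_z$ at every $y$ with $\Gamma_z(y)\in A$.

For each probe and view with no explanation, create one item. It belongs exactly to the sets indexed by $\big(\bigcup_{a\in A}\Omega_a\big)\setminus X$. This index set is nonempty, so the instance has a cover.

There are $2^{O(\log^2q)}$ probes and $2^{O(q^\sigma\log^2q)}$ views. Each pair has at most $q^{3u(wd+1)}=2^{O(q\log^2q)}$ candidate explanations, and there are $q^E$ labels. Exhaustive search therefore builds the instance in the stated time. The next two lemmas complete the proof of Theorem 14.

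**Lemma 15** *If the formula is satisfiable, there is a cover of size $q^{D+1}$.*

**Proof** Extend a satisfying assignment to a polynomial $\Pi$ of total degree at most $d$. Let $\lambda_a(\xi)$ consist of the terms of $\Pi(a+\xi)$ of degree below $s$ in $\xi$. Put $\mathcal C=\bigcup_a\mathrm{code}(a,\lambda_a)$, which has size $q^{D+1}$.

Suppose an item with view $(A,X)$ is uncovered. Then $\mathrm{code}(a,\lambda_a)\subseteq X$ for all $a\in A$. The polynomials $F_z=\Pi\circ\Gamma_z$ satisfy conditions 1 and 2.

Every coordinate of $\Gamma_z(x)-\Gamma_z(y)$ is divisible by $x-y$. So the omitted Taylor terms contribute multiples of $(x-y)^s$, which do not affect $J^s_y$. Condition 3 follows. This is an explanation, contradicting the existence of the item. ∎

**Lemma 16** *If every assignment violates at least an $\eta$ fraction of the clauses, no $\mathcal C\subseteq\Omega$ with $|\mathcal C|\le q^{D+\sigma-2}$ is a cover.*

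**Proof** We construct an item that $\mathcal C$ misses. Call a point $a$ *light* if $|\mathcal C\cap\Omega_a|\le q^{\sigma-1}$, and *heavy* otherwise. At most a $1/q$ fraction of the points are heavy.

*Few labels at a light point.* Apply Lemma 13 with $Y=\mathbb F$ and $(k,c,e)=(\sigma,\lfloor q/(2\sigma E)\rfloor,E)$. Its hypotheses hold because $kce\le q/2$ and $c^\sigma>q^{\sigma-1}$ for large $q$. Thus at a light point $a$, at most $q^\sigma$ labels satisfy $\mathrm{code}(a,\lambda)\subseteq\mathcal C$.

*Few polynomials on a curve.* For a curve $\Gamma$, let $Y_\Gamma=\{y:\Gamma(y)\text{ is light}\}$. Call $\Gamma$ *good* if $|Y_\Gamma|\ge q/2$. Let $\mathcal F(\Gamma)$ be the set of polynomials of degree at most $wd$ that $\mathcal C$ supports on $\Gamma$ at every $y\in Y_\Gamma$.

At each such $y$, the vector $J^s_y(F)$ has at most $q^\sigma$ possible values. This gives a list of total size at most $q^{\sigma+1}<g^s$. Also $sg\cdot wd=O(g^{D+1})<q/2$. Lemma 13 with $(k,c,e)=(s,g,wd)$ shows that every good curve has
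$$|\mathcal F(\Gamma)|\le sg\,q^{\sigma+1}\le q^{\sigma+2}.$$

*Choosing the curves.* Choose the distinct nonzero $y_i$ and the points $a_i$ uniformly at random. Fix a variable $z$. For each choice of $(y_i)$, interpolation is a bijection between the tuples $(a_i)$ and the curves of degree at most $w$ with $\Gamma(0)=z$. So $\Gamma_z$ is uniform among these curves and independent of $(y_i)$. Its values at any $w$ distinct nonzero arguments are independent and uniform.

If $\Gamma_z$ is not good, at least $(q-1)/2$ nonzero arguments give heavy points. Apply Markov's inequality to the number of $w$-element sets of such arguments. For large $q$,
$$\Pr[\Gamma_z\text{ is not good}]\le\binom{q-1}{w}q^{-w}\Big/\binom{(q-1)/2}{w}\le(3/q)^w .$$

Now condition on a good $\Gamma_z$. Two distinct members of $\mathcal F(\Gamma_z)$ agree at no more than $wd$ arguments. They agree at all the $y_i$ with probability at most
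$$\big(wd/(q-1)\big)^w\le g^{-w}\le q^{-(D+2\sigma+5)}.$$
There are at most $q^{2\sigma+4}$ pairs for each variable and at most $q^D$ variables. The total failure probability is at most $q^D(3/q)^w+1/q<1$.

We can therefore fix $(y_i)$ and $(a_i)$ so that, for every variable $z$, the curve $\Gamma_z$ is good and the members of $\mathcal F(\Gamma_z)$ have distinct vectors $(F(y_1),\dots,F(y_w))$.

*Choosing the clauses.* For each $v\in\mathbb F^w$ define an assignment $\tau_v$. Set $\tau_v(z)=1$ if $\mathcal F(\Gamma_z)$ has a member $F$ with vector $v$ and $F(0)=1$. Otherwise set $\tau_v(z)=0$.

Each $\tau_v$ satisfies $u$ independent random clauses with probability at most $e^{-\eta u}<q^{-w}$. Hence there is a set $\Phi$ of at most $u$ clauses that no $\tau_v$ satisfies. This completes the probe.

*The uncovered item.* Let $A$ consist of the light points on the curves $\Gamma_z$, for $z$ occurring in $\Phi$. Let $X=\mathcal C\cap\bigcup_{a\in A}\Omega_a$. The pair $(A,X)$ is a view.

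Suppose it had an explanation, with common vector $v$. By condition 3, each $F_z$ lies in $\mathcal F(\Gamma_z)$, where it is the only member with vector $v$. Then $F_z(0)=\tau_v(z)$, so $\tau_v$ satisfies $\Phi$, a contradiction.

Thus this probe and view define an item. By the choice of $X$, no set of $\mathcal C$ contains it. ∎

### 6.3. Reducing set covering to active learning

**Proof of Theorem 3** Let $D$ be a large constant. Put
$$M=\lfloor(D-2)/\max\{\ell,1-\ell\}\rfloor,\qquad \sigma=M-D-1 .$$
Theorem 14 gives an instance with $m=q^M$ sets and gap $q^{\sigma-3}=m^{1-(D+4)/M}$. As $D$ grows, this exponent tends to $\min\{\ell,1-\ell\}$. Choose $D$ so that $\sigma\ge4$ and the exponent is within $\epsilon/2$ of its limit.

The choice of $M$ gives $\sigma+1\le\ell M\le D-2$. Hence
$$q^\sigma\log^2q=o(m^\ell),\qquad m^\ell\le q^{D-2}=O(N^{1-4/D^2}).$$
Duplicate items until there are $2^{\lceil m^\ell\rceil}$ of them. The construction, followed by any polynomial-time algorithm, takes time $2^{O(N^{1-4/D^2})}$. An algorithm with the stated ratio would thus contradict Theorem 12. This proves the claim for PCSC.

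For learning we use a standard reduction (compare Laber and Nogueira, 2004; Chakaravarthy et al., 2007). The hypotheses are the items and one extra hypothesis $h_0$. Each set $S$ becomes a test with a singleton reply for each item of $S$ and one reply for everything else.

In any decision tree, the tests on the path to $h_0$ form a cover. Conversely, performing the tests of a cover identifies every target. So the optimal worst-case cost equals the minimum cover size. For a prior with $p(h_0)=1/2$, the optimal average cost is within a factor 2 of it. The gap carries over to both problems. ∎

## 7. Conclusions and Future Work

Under ETH, the best polynomial-time ratio in terms of the number of tests is $m^{1/2\pm o(1)}$ for PCWCAL, for PCSC, and for PCACAL with general priors. When $\log n=\Theta(m^\ell)$ with $1/2\le\ell<1$, it is $m^{1-\ell\pm o(1)}$. Precedence constraints do not change these exponents.

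Two questions remain open. For $\ell<1/2$, our results place the exponent between $\ell$ and $(1+\ell)/3$, and they do not determine it when $n$ is polynomial in $m$. Our average-case lower bound also uses a non-uniform prior, so the uniform prior may admit a better ratio.
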